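\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remk}{Remark}

\title{On the Smoothed Complexity of Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a random modular perturbation helps in maximizing a submodular function exactly. Let each of $n$ elements receive noise uniform in $[-t,t]$, and let the range of the function be of order $\kappa t$. Up to factors polynomial in $n$, the worst-case expected cost of maximizing the perturbed function is $2^{\Theta(\kappa)}$ when $\kappa\le 4n$, and $2^{n-\Theta(\lambda\log(1/\lambda))n}$ when $\lambda=n/\kappa\le 1/4$. We also give a polynomial time reduction that keeps every maximizer and, with high probability, leaves only $O(\kappa\log\kappa)$ elements undecided. This number is independent of $n$ and optimal up to the logarithm. For the classical reduction by marginal gains, we find the sharp worst-case reduction rate after the last iteration, a quantity left open by Mei, Zhang and Lu. Under Laplace noise, the $2^{O(\kappa)}$ bound extends to monotone functions with arbitrary prices and a matroid constraint.
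\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Cuts, facility location and many selection tasks in machine learning are instances of submodular maximization. Exact solvers for this problem rely on \emph{reduction}: the signs of a few marginal gains may prove that an element belongs to every optimum, or to none \cite{gold99,gold09}. For many functions these tests decide nothing. This cannot be avoided in the worst case, since any approximation ratio above $1/2$ takes exponentially many evaluations \cite{fmv}.

Mei, Zhang and Lu \cite{mei} proposed to add a random modular function before reducing. They bounded the fraction of elements decided by the first iteration of the tests. Their experiments showed much larger fractions after the last iteration, and they left the final fraction as an open problem. Behind it lies a broader question. How much easier does a perturbation of a given scale make submodular maximization, if we may use any algorithm?

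We answer both questions in terms of one parameter $\kappa=\Delta/t$. Here $t$ is the perturbation scale, and $\Delta$, defined in Section~\ref{sec:red}, is within a factor of two of the range of the function. Our contributions are as follows.

\begin{enumerate}
\item \emph{The final reduction rate.} Suppose the first iteration decides each element with probability at least $\varepsilon$. Then the expected final rate is at least $\max\{\varepsilon,1-2\kappa/(\varepsilon n)\}$, and this is asymptotically sharp (Theorem~\ref{thm:rate}).

\item \emph{A reduction for every function.} The classical tests may decide nothing even when $t=\Delta$. We give a new polynomial time reduction that leaves $O(\kappa\log\kappa)$ elements (Theorem~\ref{thm:kernel}). It already works when $t$ is of order $\Delta\log n/n$. For $t\le\Delta/(4n)$, no reduction of subexponential cost is possible (Theorem~\ref{thm:lower}).

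\item \emph{The cost of exact maximization at every scale.} Theorems~\ref{thm:branch}--\ref{thm:lower} give the following bounds on the worst-case expected number of evaluations. Factors polynomial in $n$ are omitted, and the upper bounds also hold for running time.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Scale & Upper bound & Lower bound\\
\hline
$\kappa\le 4n$ & $e^{2\kappa}$ & $2^{\Omega(\kappa)}$\\
$\lambda=n/\kappa\le 1/4$ & $2^{n-\Omega(\lambda\log(1/\lambda))n}$ & $2^{n-O(\lambda\log(1/\lambda))n}$\\
\hline
\end{tabular}
\end{center}
Thus the expected time is polynomial exactly when $\kappa=O(\log n)$. Moreover, a perturbation whose total size $nt$ is any fixed fraction of $\Delta$ lowers the base of the exponential below $2$.

\item \emph{Constraints.} Under Laplace or logistic noise, a monotone submodular function plus any modular function can be maximized exactly over a matroid in expected time $2^{O(\kappa)}\poly(n)$ (Theorem~\ref{thm:matroid}).
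\end{enumerate}

Section~\ref{sec:red} fixes notation and recalls the classical reduction. Section~\ref{sec:alg} presents our algorithms, and Section~\ref{sec:theory} analyzes them and proves the lower bounds. Section~\ref{sec:con} treats matroid constraints. Section~\ref{sec:rel} discusses earlier work, including the ideas that we borrow, and Section~\ref{sec:end} concludes.

\section{REDUCIBILITY}
\label{sec:red}

\subsection{Notations and Definitions}

Let $N=\{1,\dots,n\}$. We write $X+i$ for $X\cup\{i\}$, $X-i$ for $X\setminus\{i\}$, $X\triangle Y$ for the symmetric difference, and $z_+$ for $\max\{z,0\}$. The \emph{marginal gain} of $i$ is $f(i|X)\triangleq f(X+i)-f(X)$. Throughout, $f:2^N\to\mathbb{R}$ is \emph{submodular}: $f(i|X)\ge f(i|Y)$ whenever $X\subseteq Y\subseteq N-i$. Equivalently, $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$.

After $f$ is fixed, $r_1,\dots,r_n$ are drawn independently and uniformly from $[-t,t]$, where $t>0$. With $r(X)\triangleq\sum_{i\in X}r_i$, we study
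\[
\text{Problem 1}:\quad \max_{X\subseteq N} g(X),\qquad g\triangleq f+r.
\]
Let $F\triangleq\frac12(f(\emptyset)+f(N))$, let $\Delta>0$ be an upper bound on $\max f-F$, and put $\kappa\triangleq\Delta/t$. For nonnegative $f$, any positive upper bound on $\max f$ can serve as $\Delta$. Since $f(X)+f(N\setminus X)\ge 2F$, we have
\begin{equation}
\label{eq:range}
|f(X)-F|\le\Delta\qquad\text{for all }X\subseteq N.
\end{equation}
An algorithm is given $r$, $t$, $\Delta$ and an oracle that evaluates $f$. Evaluations and arithmetic operations have unit cost.

A \emph{lattice} is an interval $[S,T]\triangleq\{X: S\subseteq X\subseteq T\}$. The elements of $T\setminus S$ are \emph{free} and the others are \emph{fixed}. Following \cite{mei}, a \emph{reduction} computes a lattice containing all maximizers, and its \emph{rate} is $1-|T\setminus S|/n$. A set $X$ is a \emph{local maximum} if $g(X)\ge g(X\triangle\{i\})$ for every $i$.

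\subsection{Algorithms}

We abbreviate Algorithm 1 as A1, and so on. A1 is the classical reduction \cite{gold09}, which appears as Algorithm 2 in \cite{mei}.

\begin{algorithm}[H]
\caption{Iterated Reduction}
\begin{algorithmic}[1]
\Require $g$ and a lattice $[S,T]$, by default $[\emptyset,N]$.
\State $U\gets\{i\in T\setminus S: g(i|S)<0\}$ and $W\gets\{i\in T\setminus S: g(i|T-i)>0\}$.
\State If $U=W=\emptyset$, return $[S,T]$.
\State Delete $U$ from $T$, add $W$ to $S$, and repeat from Step 1.
\end{algorithmic}
\end{algorithm}

\begin{prop}[\cite{gold09,mei}]
\label{prop:safe}
Let $X\in[S,T]$ be a local maximum of $g$, and let $i\in T\setminus S$. If $g(i|S)<0$, then $i\notin X$. If $g(i|T-i)>0$, then $i\in X$.
\end{prop}
\begin{proof}
Submodularity gives $g(i|T-i)\le g(i|X-i)\le g(i|S)$.
\end{proof}

A1 may fail to start. Let $n\ge2$, let $f(\emptyset)=f(N)=0$, and let $f(X)=\Delta$ for all other $X$. If $t\le\Delta$, then $g(i|\emptyset)\ge0\ge g(i|N-i)$ for every $i$, so the rate is zero.

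The next test avoids this by fixing many elements together, each with the help of the others. Let $\mu$ be a distribution over orderings $\pi$ of a set $A\subseteq N$, and let $\pi_i$ be the set of elements preceding $i$. For $i\in A$ and $P,Q\subseteq A$, define
\[
u_i(P)\triangleq\E_{\pi\sim\mu}\, f(i\,|\,P\cap\pi_i),\qquad
l_i(Q)\triangleq\E_{\pi\sim\mu}\, f\bigl(i\,|\,(N-i)\setminus(Q\cap\pi_i)\bigr).
\]
By submodularity, $u_i$ is nonincreasing in $P$, $l_i$ is nondecreasing in $Q$, and
\begin{equation}
\label{eq:sandwich}
l_i(Q)\le f(i|X-i)\le u_i(P)\qquad\text{for all }X\in[P,N\setminus Q].
\end{equation}

\begin{prop}
\label{prop:cert}
Let $P,Q\subseteq A$ be disjoint, and suppose that
\begin{equation}
\label{eq:cert}
r_i+l_i(Q)>0\ \text{ for all }i\in P,\qquad r_i+u_i(P)<0\ \text{ for all }i\in Q.
\end{equation}
Then every maximizer of $g$ lies in $[P,N\setminus Q]$.
\end{prop}
\begin{proof}
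Take any $X$, and turn it into $X'=(X\cup P)\setminus Q$ one element at a time, in the order $\pi$. When $i$ is treated, the current set contains $P\cap\pi_i$ and avoids $Q\cap\pi_i$. So adding $i\in P\setminus X$ increases $g$ by at least $r_i+f(i|(N-i)\setminus(Q\cap\pi_i))$. Deleting $i\in Q\cap X$ increases $g$ by at least $-r_i-f(i|P\cap\pi_i)$. The result $X'$ does not depend on $\pi$. Averaging over $\mu$ gives
\[
g(X')-g(X)\ge\sum_{i\in P\setminus X}\bigl(r_i+l_i(Q)\bigr)-\sum_{i\in Q\cap X}\bigl(r_i+u_i(P)\bigr),
\]
which is positive unless $X=X'$.
\end{proof}

\section{PERTURBATION REDUCTION}
\label{sec:alg}

\subsection{Reduction in Polynomial Time}

Our reduction guesses that the strongly perturbed elements follow the sign of their perturbation, and verifies the guess by Proposition~\ref{prop:cert}. For this we need $A$ and $\mu$ that keep all $u_i$ and $-l_i$ small. We find them by minimizing an auxiliary submodular function.

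Assume $\kappa\ge1$ and let $\delta\in(0,1/2]$. Put
\[
L\triangleq\lceil2\log_2(\kappa/\delta)\rceil+16,\qquad p\triangleq\frac1{4L},\qquad \tau\triangleq\frac{pt}8 .
\]
A random set has \emph{density} $p$ if it contains each element independently with probability $p$. Let $R,Z\subseteq N$ have densities $p$ and $1/2$, and define
\begin{equation}
\label{eq:H}
H(X)\triangleq\E\Bigl[f(R\cap X)+f\bigl(N\setminus(R\cap X)\bigr)-2F+p\sum_{i\in X}|f(i|Z-i)|\Bigr].
\end{equation}
The expression in brackets is submodular in $X$, vanishes at $\emptyset$, and is $O(n\Delta)$ in absolute value. Let $\widehat H$ be its average over $\poly(n,\kappa,L)$ independent samples. By Hoeffding's inequality and a union bound over all sets, with probability at least $1-2^{-L}$ we have
\begin{equation}
\label{eq:est}
|\widehat H(X)-H(X)|\le\tau/2\qquad\text{for all }X\subseteq N.
\end{equation}

\begin{algorithm}[H]
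\caption{Certified Reduction}
\begin{algorithmic}[1]
\Require $f$, $r$, $t$, $\Delta$, $\delta$.
\State Sample $\widehat H$, and find a set $A$ minimizing $\widehat H(A)-\tau|A|$.
\State Find a distribution $\mu$ on at most $n$ orderings of $A$ with $\E_{\pi\sim\mu}\widehat H(i|\pi_i)\le\tau$ for all $i\in A$.
\State $P\gets\{i\in A:r_i>t/2\}$ and $Q\gets\{i\in A:r_i<-t/2\}$.
\State If (\ref{eq:cert}) holds, return the result of A1 on $[P,N\setminus Q]$. Otherwise return $[\emptyset,N]$.
\end{algorithmic}
\end{algorithm}

Steps 1 and 2 use two standard results. Let $h$ be submodular with $h(\emptyset)=0$. Edmonds' theorem \cite{edmonds} says that $\min h$ is the maximum of $\sum_i\min\{y_i,0\}$ over convex combinations $y$ of the vectors $(h(i|\pi_i))_i$. Schrijver's algorithm \cite{schrijver} finds, in polynomial time, a minimizer and an optimal combination of at most $n$ such vectors.

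For Step 2, apply these results to $h(X)=\widehat H(X)-\tau|X|$ on the subsets of $A$. There the minimum is $h(A)=\sum_{i\in A}y_i$. Hence the optimal $y$ has no positive entry, which is the required property.

\subsection{Exact Maximization}

For large perturbations, we simply branch whenever the classical tests do not decide an element.

\begin{algorithm}[H]
\caption{Branch and Reduce}
\begin{algorithmic}[1]
\State Explore a tree with root $[\emptyset,N]$. A node $[S,T]$ at depth $i-1<n$ has the child $[S+i,T]$ if $g(i|S)\ge0$, and the child $[S,T-i]$ if $g(i|T-i)\le0$.
\State Each node at depth $n$ is a single set. Return the best of these sets.
\end{algorithmic}
\end{algorithm}

For small perturbations, we use a covering code. Let $B=2^b$ with $4\le B\le n$. Choose $k=\lfloor n/B\rfloor$ disjoint blocks of $B$ elements, and label each block bijectively by $\mathbb{F}_2^b$. The \emph{checksum} of a set in a block is the sum of the labels of its elements in that block. A \emph{codeword} is a set whose $k$ checksums are equal. The codewords form a linear space of size $2^nB^{1-k}$. A \emph{transversal} consists of one element from each block. Put $\bar g\triangleq g-\frac12(g(\emptyset)+g(N))$.

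\begin{algorithm}[H]
\caption{Cover and Refine}
\begin{algorithmic}[1]
\Require $g$, $B$.
\State Evaluate $\bar g$ on all codewords, and let $m$ be the largest value.
\State Keep the codewords $Y$ with $\bar g(Y)\ge(1-2/B)m$.
\State Return the best set $Y\triangle D$, where $Y$ is kept and $D$ is a transversal.
\end{algorithmic}
\end{algorithm}

\section{THEORETICAL ANALYSIS}
\label{sec:theory}

\subsection{Reducibility Gain}

We begin with the final rate of the classical reduction.

\begin{thm}
\label{thm:rate}
Run A1 from $[\emptyset,N]$. Let $\varepsilon_i$ be the probability that the first iteration fixes $i$, and let $\eta_i$ be the probability that $i$ is free at termination. Then
\[
\sum_{i\in N}\varepsilon_i\eta_i\le2\kappa .
\]
If all $\varepsilon_i\ge\varepsilon>0$, the expected number of free elements is therefore at most $\min\{(1-\varepsilon)n,\,2\kappa/\varepsilon\}$. For each fixed $\varepsilon\in(0,1)$, this bound is attained up to a factor $1-o(1)$ as $\min\{n,\kappa\}\to\infty$.
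\end{thm}
\begin{proof}
Consider a single pass that applies the two tests to $i=1,\dots,n$ in turn, updating its lattice $[S,T]$ after each element.

We first check by induction that the output $[S^*,T^*]$ of A1 stays inside $[S,T]$. Suppose the pass deletes $i$, so that $g(i|S)<0$. If $i$ were free in $[S^*,T^*]$, then $g(i|S^*)<0$ and A1 would not have stopped. If $i$ were in $S^*$, then $g(i|T'-i)>0$ for some $T'\supseteq T^*\supseteq S$, contradicting submodularity. Thus $i\notin T^*$. Additions are symmetric.

Now condition on $r_1,\dots,r_{i-1}$, which determine the lattice when $i$ is tested. Put $a=f(i|S)$ and $b=-f(i|T-i)$, so $a+b\ge0$. With probability $\alpha=\Pr[r_i>b]$, the element is added and $f(S)+f(T)$ changes by $a$. With probability $\beta=\Pr[r_i<-a]$, it is deleted and $f(S)+f(T)$ changes by $b$.

If $a\ge-t$, then $a\ge t(1-2\beta)$. If $a<-t$, then $b>t$ and $\alpha=0$. In both cases $\alpha a\ge t\alpha(1-2\beta)$. In the same way, $\beta b\ge t\beta(1-2\alpha)$. Writing $s=\alpha+\beta$, the expected change is at least
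\[
t(s-4\alpha\beta)\ge ts(1-s)\ge t\varepsilon_i(1-s),
\]
where $s\ge\varepsilon_i$ follows from submodularity. The induction above gives $\E[1-s]\ge\eta_i$. The total change of $f(S)+f(T)$ is at most $2\Delta$, which proves the inequality. The second claim also uses $\eta_i\le1-\varepsilon_i$.

For sharpness, fix $\varepsilon'\in(\varepsilon,1)$. Take $K\subseteq N$ of size $k=\min\{n,\lfloor2\kappa/(\varepsilon'(1-\varepsilon))\rfloor\}$, put $m=\lfloor\varepsilon'k/2\rfloor$, and let
\[
f(X)=(1-\varepsilon)\,t\,\min\{|X\cap K|,\ |K\setminus X|,\ m\}.
\]
This function is submodular, and $\max f-F\le\Delta$. The first iteration fixes all of $N\setminus K$ almost surely. It adds each element of $K$ with probability $\varepsilon/2$ and deletes it with probability $\varepsilon/2$. With probability $1-o(1)$, fewer than $m$ elements of $K$ are added and fewer than $m$ are deleted. The endpoint marginal gains of the free elements are then unchanged, so A1 stops. The expected number of free elements is $(1-o(1))(1-\varepsilon)k$. Finally let $\varepsilon'\to\varepsilon$.
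\end{proof}

Mei et al.\ conjectured that a small rate in the first iteration suffices for a high final rate. Theorem~\ref{thm:rate} proves this when all $\varepsilon_i\ge\varepsilon$ and $\kappa\ll\varepsilon n$. It also shows that for $2\kappa\ge\varepsilon(1-\varepsilon)n$, the later iterations may add nothing asymptotically.

\begin{remk}
\normalfont
The reduction for minimization uses the same tests with the two actions exchanged. The bound $2\kappa/\varepsilon$ holds for it if, for every element, each of the two tests succeeds in the first iteration with probability at least $\varepsilon/2$. Indeed, that iteration then adds $P=\{i:r_i<-(1-\varepsilon)t\}$ and deletes $Q=\{i:r_i>(1-\varepsilon)t\}$. Let $\mu$ be a single ordering of $N$. By (\ref{eq:sandwich}), $i$ stays free only if $-r_i\in[l_i(Q),u_i(P)]$, and this interval is independent of $r_i$. So $\eta_i\le\E[u_i(P)-l_i(Q)]/(2t)$. Telescoping along the ordering gives
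\[
\frac\varepsilon2\sum_i\E[u_i(P)-l_i(Q)]=\E[f(P)+f(N\setminus Q)]-2F\le2\Delta.
\]
The same example shows sharpness.
\end{remk}

A2 needs no assumption on the first iteration.

\begin{thm}
\label{thm:kernel}
Let $\kappa\ge1$ and $\delta\in(0,1/2]$. A2 runs in time $\poly(n,\kappa,\log(1/\delta))$, and its output always contains every maximizer of $g$. With probability at least $1-\delta$, the number of free elements is at most $256L\kappa+1=O(\kappa\log(\kappa/\delta))$.
\end{thm}
\begin{proof}
The running time was justified in Section~\ref{sec:alg}. Correctness follows from Propositions~\ref{prop:safe} and~\ref{prop:cert}. Condition on samples satisfying (\ref{eq:est}). This fixes $A$ and $\mu$, and does not affect the law of $r$.

\emph{Few elements lie outside $A$.} For any set $Z$, let $I=\{i\in Z:f(i|Z-i)>0\}$. By submodularity and (\ref{eq:range}),
\[
\sum_{i\in I}f(i|Z-i)\le f(Z)-f(Z\setminus I)\le2\Delta.
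\]
Likewise $\sum_{i\notin Z}(-f(i|Z))_+\le2\Delta$. For $Z$ of density $1/2$, it follows that
\[
\sum_i\E|f(i|Z-i)|=2\sum_i\E\bigl(f(Z)-f(Z\triangle\{i\})\bigr)_+\le8\Delta .
\]
The first three terms in (\ref{eq:H}) sum to a number in $[0,2\Delta]$. Hence $0\le H\le2\Delta+8p\Delta\le4\Delta$. The choice of $A$ gives $\tau|N\setminus A|\le\widehat H(N)-\widehat H(A)\le4\Delta+\tau$, so
\begin{equation}
\label{eq:outside}
|N\setminus A|\le128L\kappa+1.
\end{equation}

\emph{Sparse samples give small values on average.} For $i\in A$, put $x_i=\E_{\pi\sim\mu}H(i|\pi_i)$. By Step 2, (\ref{eq:est}) and telescoping,
\begin{equation}
\label{eq:x}
x_i\le2\tau=pt/4,\qquad\sum_{i\in A}x_i=H(A)\le4\Delta.
\end{equation}
Couple $Z$ with two subsets $P',Q'$ of $A$, each of density $p$, so that $P'\subseteq Z\subseteq N\setminus Q'$. Taking marginal gains in (\ref{eq:H}) gives
\[
x_i=p\,\E\bigl[u_i(P')-l_i(Q')+|f(i|Z-i)|\bigr].
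\]
By (\ref{eq:sandwich}), the expression in brackets is at least $(u_i(P'))_+$ and at least $(-l_i(Q'))_+$. Therefore
\begin{equation}
\label{eq:mean}
\E(u_i(P'))_+\le x_i/p,\qquad \E(-l_i(Q'))_+\le x_i/p.
\end{equation}

\emph{The test succeeds.} The set $P$ has density $1/4=Lp$ in $A$, so it can be coupled to contain $L$ independent copies of $P'$. For every nonnegative nonincreasing set function $\varphi$ and every $z>0$, Markov's inequality then gives
\begin{equation}
\label{eq:boost}
\Pr[\varphi(P)>z]\le\Pr[\varphi(P')>z]^L\le\bigl(\E\varphi(P')/z\bigr)^L.
\end{equation}
The same holds for $Q$. Combining (\ref{eq:x})--(\ref{eq:boost}),
\[
\sum_{i\in A}\Pr[u_i(P)>t/2]\le\sum_{i\in A}\Bigl(\frac{2x_i}{pt}\Bigr)^L\le2^{1-L}\sum_{i\in A}\frac{2x_i}{pt}\le64L\kappa\,2^{-L}.
\]
The events $l_i(Q)<-t/2$ obey the same bound. If none of these events occurs, then (\ref{eq:cert}) holds by the definition of $P$ and $Q$.

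\emph{Few elements of $A$ stay free.} The function $\sum_{i\in A}(u_i(\cdot))_+$ has mean at most $4\Delta/p=16L\Delta$ at $P'$. So does $\sum_{i\in A}(-l_i(\cdot))_+$ at $Q'$. Applying (\ref{eq:boost}) to both, we obtain
\[
\sum_{i\in A}\bigl(u_i(P)-l_i(Q)\bigr)\le64L\Delta
\]
except with probability $2\cdot2^{-L}$. Condition on $P,Q$ for which all the preceding bounds hold. The $r_i$ with $i\in A\setminus(P\cup Q)$ are then independent and uniform in $[-t/2,t/2]$. By (\ref{eq:sandwich}), such an element survives the first iteration of A1 only if $-r_i\in[l_i(Q),u_i(P)]$. These events are independent, and their probabilities sum to at most $64L\kappa$. By Chernoff's bound, more than $128L\kappa$ of them occur with probability at most $e^{-64L\kappa/3}\le2^{-L}$.

Adding (\ref{eq:outside}) gives the stated size. Including (\ref{eq:est}), the failure probability is at most $(128L\kappa+4)2^{-L}$. This is at most $\delta$, because $L\le2^{L/2}$ and $2^{-L/2}\le\delta/(256\kappa)$.
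\end{proof}

\subsection{Running Time}

\begin{thm}
\label{thm:branch}
The leaves of A3 include every local maximum of $g$. Their expected number is at most
\[
\min\{2,\,1+2\kappa/n\}^n\le e^{2\kappa}.
\]
Hence A3 solves Problem 1 with $O(ne^{2\kappa})$ evaluations in expectation.
\end{thm}
\begin{proof}
The first claim follows from Proposition~\ref{prop:safe}. Since $g(i|S)\ge g(i|T-i)$, every node of depth less than $n$ has a child. So the number of nodes is at most $n+1$ times the number of leaves.

Fix $X\subseteq N$. Put $S_i=X\cap\{1,\dots,i-1\}$ and $T_i=X\cup\{i,\dots,n\}$, and define
\[
d_i=\begin{cases}f(i|S_i)&\text{if }i\in X,\\ -f(i|T_i-i)&\text{if }i\notin X.\end{cases}
\]
These numbers do not depend on $r$. They are the increments of $f(S_i)+f(T_i)$, so
\[
\sum_id_i=2f(X)-2F\le2\Delta.
\]
The set $X$ is a leaf exactly when $r_i\ge-d_i$ for all $i\in X$ and $r_i\le d_i$ for all $i\notin X$. This is impossible if some $d_i<-t$. Otherwise, independence and the inequality of arithmetic and geometric means give
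\[
\Pr[X\text{ is a leaf}]\le\prod_i\frac{1+d_i/t}2\le2^{-n}\Bigl(1+\frac{2\kappa}n\Bigr)^n.
\]
Summing over the $2^n$ sets $X$ finishes the proof.
\end{proof}

\begin{remk}
\normalfont
As a bound on the expected number of local maxima, $\min\{2,1+2\kappa/n\}^n$ is sharp up to a factor $\sqrt{2n}$, for every $\kappa$ and every even $n$. Take $f(X)=\frac{2\Delta}n\min\{|X|,n-|X|\}$. Each set of size $n/2$ is a local maximum with probability $2^{-n}\min\{2,1+2\kappa/n\}^n$.
\end{remk}

Thus, for $\kappa\ge n/2$, listing the local maxima gives no exponential saving. A4 uses a different fact: few sets are close to the optimum in value.

\begin{prop}
\label{prop:few}
With probability at least $1-e^{-n/20000}$, at most $e^{0.4n}$ sets $X$ satisfy $g(X)\ge\max g-nt/100$.
\end{prop}
\begin{proof}
Put $\vartheta=t/10$ and $\Phi(r)=\vartheta\ln\sum_Xe^{g(X)/\vartheta}-\max g$. The number of sets in question is at most $\exp(\Phi/\vartheta+0.1n)$.

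Let $\nu$ be the distribution on sets proportional to $e^{g/\vartheta}$, and let $\mathrm{Ent}$ denote entropy in nats. Then
\[
\Phi=\vartheta\,\mathrm{Ent}(\nu)+\E_\nu g-\max g\le\vartheta\sum_i\mathrm{Ent}(\nu_i),
\]
where $\nu_i$ is the law of the indicator of $i\in X$. Given the other coordinates of $r$, the log-odds of $\nu_i$ equal $r_i/\vartheta$ plus a constant. Their density is therefore at most $1/20$. A bit with log-odds $z$ has entropy
\[
\ln(1+e^{-|z|})+\frac{|z|}{1+e^{|z|}}\le(1+|z|)e^{-|z|},
\]
and the right side has integral $4$. Hence $\E\Phi\le0.2\,n\vartheta$.

Changing one $r_i$ moves the two terms of $\Phi$ in the same direction, each by at most $2t$. So $\Phi$ changes by at most $2t$. McDiarmid's inequality \cite{mcd} gives
\[
\Pr[\Phi>0.3\,n\vartheta]\le\exp\Bigl(-\frac{2(0.1\,n\vartheta)^2}{n(2t)^2}\Bigr)=e^{-n/20000}.\qedhere
\]
\end{proof}

\begin{thm}
\label{thm:cover}
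There is an absolute constant $c>0$ such that, if $\lambda=n/\kappa\le1/4$, a deterministic algorithm solves Problem 1 for every $r$, in expected time $2^{n-c\lambda\log_2(1/\lambda)n}\poly(n)$.
\end{thm}
\begin{proof}
Let $B$ be the power of two in $[C/\lambda,2C/\lambda)$, where $C=2^{19}$. If $B>n$, then $\lambda n\log_2(1/\lambda)=O(\log n)$ and exhaustive search meets the bound. Otherwise run A4.

\emph{Correctness.} Let $X$ maximize $g$, and put $G=\bar g(X)\ge0$. For each $s\in\mathbb{F}_2^b$, there is a unique transversal $D_s$ such that all checksums of $X\triangle D_s$ equal $s$. The $B$ sets $D_s$ are disjoint. Submodularity, applied to $X$ and $X\triangle D_s$, gives
\[
g(X)-g(X\triangle D_s)\le\bigl[g(X)-g(X\setminus D_s)\bigr]+\bigl[g(X)-g(X\cup D_s)\bigr].
\]
For any partition of $N$ into parts $D$, submodularity also gives
\[
\sum_D[g(X)-g(X\setminus D)]\le g(X)-g(\emptyset),\qquad \sum_D[g(X)-g(X\cup D)]\le g(X)-g(N).
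\]
Use the partition formed by the $D_s$ and the remaining elements. The terms of the last part are nonnegative, since $X$ is a maximizer. Hence
\[
\sum_s[g(X)-g(X\triangle D_s)]\le2G.
\]
Some codeword $Y=X\triangle D_s$ therefore has $\bar g(Y)\ge(1-2/B)G\ge(1-2/B)m$. It is kept, and Step 3 examines $X$.

\emph{Cost.} We have just seen that $m\ge(1-2/B)G$. So every kept codeword has $\bar g(Y)\ge(1-2/B)^2G\ge G-4G/B$. Moreover $G\le\Delta+nt/2\le2nt/\lambda$, which gives $4G/B\le nt/100$. Each kept codeword costs $B^k$ evaluations. By Proposition~\ref{prop:few}, the expected number of evaluations is at most
\[
2^nB^{1-k}+e^{0.4n}B^k+e^{-n/20000}\,2^nB .
\]
Put $\gamma=(\log_2B)/B$, which is less than $1/20000$ by the choice of $C$. Since $2^{\gamma n}/B\le B^k\le2^{\gamma n}$, each term is at most $n^22^{n-\gamma n}$. Finally, $\gamma\ge\lambda\log_2(1/\lambda)/(2C)$.
\end{proof}

\subsection{Lower Bounds}

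Let $H_2$ denote the binary entropy function.

\begin{thm}
\label{thm:lower}
Let $k\le n$ be a positive even integer with $\theta\triangleq k/\kappa<1/2$, and put $\rho\triangleq(k+1)2^{-(1-H_2(\theta))k}$. There is a distribution over submodular functions with $\max f-F=\Delta$ such that, for every $r\in[-t,t]^n$, every randomized algorithm making at most $q$ evaluations
\begin{enumerate}
\item[(a)] outputs a maximizer of $g$ with probability at most $(q+1)\rho$;
\item[(b)] outputs a lattice that contains a maximizer of $g$ and has fewer than $k$ free elements with probability at most $1/2+q\rho$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix $K\subseteq N$ of size $k$, and let $O\subseteq K$ be uniformly random of size $k/2$. Put $h=\lfloor\theta k\rfloor+1\le k/2$. Let $\psi(z)=-z^2$ for $|z|\le h$, and $\psi(z)=h^2-2h|z|$ otherwise. For a set $X$, write
\[
x=|X\cap O|,\quad y=|X\cap K\setminus O|,\quad z=x+y-k/2,\quad d=k/2-x+y.
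\]
Thus $d=|(X\cap K)\triangle O|$. Define
\[
f_O(X)=\frac\Delta{hk}\bigl[\psi(z)+(h-d)_+^2\bigr],\qquad f_0(X)=\frac\Delta{hk}\,\psi(z).
\]

As a function of $(x,y)\in[0,k/2]^2$, the bracket is continuously differentiable and piecewise quadratic. Where $d>h$, it is a concave function of $x+y$. Where $d<h$, we have $|z|\le d<h$, so its pure second derivatives are $0$ and its mixed second derivative is $-4$. Both first derivatives are therefore nonincreasing in both variables, and $f_O$ is submodular. The bracket has maximum $h^2$, attained at $O$, and equals $h^2-hk$ at $\emptyset$ and $N$. Hence $\max f_O-F=\Delta$.

Every maximizer of $f_O+r$ meets $K$ exactly in $O$. Indeed, replacing $X\cap K$ by $O$ lowers $r$ by at most $dt$. If $0<d<h$, it raises $f_O$ by at least
\[
\frac\Delta{hk}(2hd-d^2)\ge\frac{d\Delta}k>dt.
\]
If $d\ge h$, it raises $f_O$ by at least $h\Delta/k>\theta\Delta=kt\ge dt$.

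For a fixed set $X$, we have $f_O(X)=f_0(X)$ unless $d\le\theta k$. This has probability at most $2^{H_2(\theta)k}/\binom k{k/2}\le\rho$. Fix the random bits of the algorithm and run it on $f_0$. Except with probability $q\rho$, its run on $f_O$ is identical. The output on $f_0$ does not depend on $O$. If it is a set, it meets $K$ in $O$ with probability at most $\rho$. If it is a lattice with fewer than $k$ free elements, it fixes some element of $K$, and does so correctly with probability $1/2$.
\end{proof}

For $8\le\kappa\le4n$, take $k=2\lfloor\kappa/8\rfloor$. Then $\theta\le1/4$, and part (a) gives the bound $2^{\Omega(\kappa)}$. For $\lambda=n/\kappa\le1/4$, take $k=2\lfloor n/2\rfloor$. Then $\theta\le\lambda$, and part (a) gives $2^{n-H_2(\lambda)n}/\poly(n)$, where $H_2(\lambda)=O(\lambda\log(1/\lambda))$. Markov's inequality turns both into bounds on expected cost. This completes the table in Section~\ref{sec:intro}.

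By part (b), leaving $o(\min\{n,\kappa\})$ free elements with probability $2/3$ takes $2^{\Omega(\min\{n,\kappa\})}$ evaluations. So Theorem~\ref{thm:kernel} is optimal up to its logarithmic factor whenever $\kappa/\log n\to\infty$. For $\kappa=O(\log n)$, A3 solves the whole problem in expected polynomial time. If $n$ is even and $t\le\Delta/(4n)$, subexponentially many evaluations cannot fix even one element with success probability noticeably above $1/2$.

\subsection{Performance Loss}

In \cite{mei}, the perturbation is a tool for maximizing $f$ itself. Let $X^*$ be a fixed maximizer of $f$, and let $X^p$ maximize $g$. Since $g(X^p)\ge g(X^*)$ and $\E\,r(X^*)=0$,
\[
\E[f(X^*)-f(X^p)]\le\E\,r(X^p)\le\sum_i\E(r_i)_+=\frac{nt}4=\frac{\lambda\Delta}4.
\]
This guarantee is small only for small $\lambda$. In that range, the perturbed problem can be solved faster than by enumeration, by a factor $2^{\Theta(\lambda\log(1/\lambda))n}$, but no efficient reduction works for all functions. The scales at which \cite{mei} observed both a high rate and a small loss must therefore reflect the structure of the functions tested.

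\section{CONSTRAINED PROBLEMS}
\label{sec:con}

Mei et al.\ also asked about constrained problems. In this section $f$ is monotone and submodular with $f(\emptyset)=0$, and $\mathcal{I}$ is a matroid given by an independence oracle. The $r_i$ are independent and have positive densities whose logarithms are $(1/t)$-Lipschitz. Laplace and logistic noise of scale $t$ qualify. Their centers are arbitrary, so $r$ may include any prices. For the free matroid, maximizing $g=f+r$ is then a demand query at perturbed prices.

\begin{thm}
\label{thm:matroid}
Let $V=\max_{X\in\mathcal{I}}f(X)$. A maximizer of $g$ over $\mathcal{I}$, and a maximizer over the bases, can be found in expected time $e^{V/t}\poly(n)$.
\end{thm}
\begin{proof}
Let $\sigma=(i_1,\dots,i_d)$ list an independent set, and put $S_k=\{i_1,\dots,i_k\}$. Define $c^\sigma\in\mathbb{R}^n$ by $c^\sigma_{i_k}=f(i_k|S_{k-1})\ge0$, with zeros elsewhere. Let $E_\sigma$ be the set of $w\in\mathbb{R}^n$ such that
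\[
w_{i_k}\ge w_j\quad\text{for all }k\le d\text{ and all }j\notin S_{k-1}\text{ with }S_{k-1}+j\in\mathcal{I}.
\]
In words, the greedy algorithm with weights $w$ can begin with $\sigma$. Call $\sigma$ \emph{live} if $r+c^\sigma\in E_\sigma$. Passing to a prefix only lowers the weights outside that prefix, so prefixes of live sequences are live. We can therefore list all live sequences by depth-first search, in polynomial time per sequence. We return the best independent set and the best base found.

\emph{Correctness.} Let $X$ maximize $g$ among the independent sets of size $d$. Order it so that $i_k$ maximizes $g(i|S_{k-1})$ over $i\in X\setminus S_{k-1}$, and put $w=r+c^\sigma$. Then $w_{i_k}=g(i_k|S_{k-1})$, and submodularity gives $w_{i_1}\ge\dots\ge w_{i_d}$. It remains to consider $j\notin X$ with $S_{k-1}+j\in\mathcal{I}$. Extending $S_{k-1}+j$ from $X$, we find $i\in X\setminus S_{k-1}$ with $X-i+j\in\mathcal{I}$. Monotonicity, optimality and submodularity give, in turn,
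\[
w_j=r_j\le g(j|X-i)\le g(i|X-i)\le w_i\le w_{i_k}.
\]
Thus $\sigma$ is live.

\emph{Cost.} We have $\|c^\sigma\|_1=f(S_d)\le V$. Translating by $c^\sigma$ changes the density of $r$ by a factor at most $e^{V/t}$, so
\[
\Pr[\sigma\text{ is live}]\le e^{V/t}\Pr[r\in E_\sigma].
\]
For distinct sequences of the same length, the sets $E_\sigma$ intersect only where two coordinates tie, which has probability zero. Hence the expected number of live sequences of each length is at most $e^{V/t}$.
\end{proof}

\section{RELATED WORK}
\label{sec:rel}

The closest work is that of Mei et al.\ \cite{mei}, from which we take the model and the notion of reducibility. Their reduction bound covers the first iteration only, and they give no bound on the cost of solving the perturbed problem. A1 is due to Goldengorin \cite{gold09}, and A3 is a stripped-down form of the branching method in \cite{gold99}. For arbitrary submodular functions under modular perturbation, we know of no earlier bound on the final rate, no reduction whose size is independent of $n$, and no exact algorithm with an exponential saving over enumeration.

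Smoothed analysis was introduced by Spielman and Teng \cite{st}. The general theorems of Beier and V\"ocking \cite{bv} for global optima, and of Giannakopoulos et al.\ \cite{ggm} for local search, concern linear objectives. For submodular maximization, earlier work perturbs the budget \cite{rz}, assumes a stable optimum \cite{crv}, or approximates the sum of a submodular and a linear function in the worst case \cite{bf}. Kuhnle \cite{kuhnle} prunes the ground set while retaining an approximate optimum. Our reduction retains the exact optima of the perturbed function.

Several of our tools are adapted from elsewhere. The potential $f(S)+f(T)$, and the step-by-step projection in Proposition~\ref{prop:cert}, come from the double greedy analysis of Buchbinder et al.\ \cite{bfns}. That proposition can also be read as a supergradient inequality \cite{ijb}, or as a persistency certificate \cite{hhs}. Setting aside influential variables and then amplifying as in (\ref{eq:boost}) follows the junta theorem of Feldman and Vondr\'ak \cite{fv}, which uses the boosting lemma of \cite{gv}. That theorem approximates $f$ at random points and does not locate maximizers. Telescoping a likelihood ratio, as in Theorems~\ref{thm:branch} and~\ref{thm:matroid}, resembles the privacy analysis of Gupta et al.\ \cite{gupta}. Covering codes were used for satisfiability by Dantsin et al.\ \cite{dantsin}. The function in Theorem~\ref{thm:lower} modifies that of Feige et al.\ \cite{fmv}. We make its concave part linear away from the middle, so that the height of the hidden peak is linear in its radius.

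\section{CONCLUSIONS}
\label{sec:end}

The ratio $\kappa$ of the range to the perturbation scale governs both the reducibility of a submodular function and the cost of maximizing it exactly. For large perturbations, all but $O(\kappa\log\kappa)$ elements can be fixed in polynomial time, and the optimum costs $2^{\Theta(\kappa)}$. For small perturbations, efficient reduction is impossible in the worst case, although an exponential saving over enumeration remains.

Some gaps are left. We do not know whether the logarithm in Theorem~\ref{thm:kernel} is necessary. The exponents in our table match only up to constant factors in $\kappa$ and in the saving $\lambda\log(1/\lambda)n$. Theorem~\ref{thm:rate} gives the worst-case final rate, and an individual function may do better. Finally, Theorem~\ref{thm:matroid} requires the nonmodular part of the objective to be monotone.

\end{document}
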